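# Generalization of Learned Solvers for End-to-End Decision-Making: A One-Sample Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned solvers make end-to-end training cheaper, provided that they generalize to new instances. Cristian, Harsha, Perakis and Quanz (2025) bound the generalization gap of one such solver, ProjectNet, by a matrix-valued Rademacher complexity. The existing proof rests on three separate arguments over the whole sample: concentration, symmetrization and vector contraction. We replace them with an inequality about a single observation, applied once per data point. The only probabilistic inputs are two scalar inequalities, whose short proofs we include. We also show that the published statement is false if read literally. It omits a normalizing factor of two and three conditions used in its proof. With these restored, we obtain the bound with the stated coefficient and confidence term, for general hypothesis classes and every number of iterations.

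## 1. Introduction

Many operational problems are solved again and again with different data. An electricity operator, for example, plans generation each day from a new demand forecast. Training the forecasting model on the cost of the resulting plan requires a solver call at every gradient step. Cristian et al. (2025) reduce this expense with ProjectNet, which runs a few steps of projected gradient descent corrected by a learned matrix.

Since the matrix is fitted to past instances, one needs to know how it performs on new ones. Their generalization bound (their Theorem 2) answers this question, and it is the subject of this paper.

Their proof calls on two substantial theorems. The first is the Rademacher risk bound, which is proved by a martingale argument followed by symmetrization with a second, "ghost" sample. The second is the vector contraction inequality, which is proved by a further induction over the data. The two meet at the Rademacher complexity of the cost functions, a quantity absent from the final statement. We show that this quantity can be skipped, and that a single pass over the data then suffices.

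Our contributions are as follows.

1) **A one-sample inequality.** Proposition 2 compares the centered cost of one observation directly with a random linear function of the learned matrix. Its proof takes two displays and uses no ghost sample.

2) **A one-pass proof of the generalization bound.** The inequality produces a supermartingale that starts at the complexity term and ends at the generalization gap. We invoke no risk bound, symmetrization lemma or contraction theorem.

3) **A corrected statement.** We identify the conditions under which the published coefficient is valid, and give counterexamples when any one of them is dropped. The missing factor of two cannot be replaced by anything below $4\sqrt2/3\approx1.886$.

### 1.1. Some Related Literature

**Generalization of learned solvers.** The simplest earlier route we know combines the risk bound of Bartlett and Mendelson (2002), which uses McDiarmid's (1989) inequality, with the vector contraction inequality of Maurer (2016). Cristian et al. (2025) take this route, as do Sambharya et al. (2022) for learned warm starts. In its sharpest form it gives the same constants as ours, so our contribution is the shorter argument. The deterministic recurrence in Proposition 1 is that of Cristian et al., and we reprove it.

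**Contraction inequalities.** Testing a supremum on two hypotheses at a time goes back at least to Meir and Zhang (2003). Maurer (2016, Lemma 7) combines this device with Khintchine's inequality, and the first display in the proof of Proposition 2 follows him. The second display is where we depart: it turns the same comparison directly into a bound on the centered cost.

**Potential functions.** Our supermartingale is modeled on the relaxations of Rakhlin, Shamir and Sridharan (2012) in online learning. Their potentials combine an observed past with a randomly signed future, and their analysis uses sequential symmetrization. In our potential the past consists of centered costs, while the future is already linear in the learned matrix.

**Paper organization:** Section 2 recalls the end-to-end setting. Section 3 contains the generalization bound and its proof. Section 4 explains why the published statement needs correcting. The appendices contain the scalar inequalities and the remaining examples.

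## 2. End-to-end learning with an approximate solver

An instance $u$ specifies a convex cost $g_u$ on a compact convex region $\mathcal P\subset\mathbb R^d$. Let $w^*(u)$ be a minimizer and $\hat w(u)$ an approximation to it. A forecast $f(x)$ based on features $x$ can be evaluated with either solver:
$$J(f)=\mathbb E\,g_u\big(w^*(f(x))\big),\qquad \hat J(f)=\mathbb E\,g_u\big(\hat w(f(x))\big).$$
Let $f^*$ and $\hat f$ minimize $J$ and $\hat J$ over a common class, and put
$$\epsilon(f)=\mathbb E\,\big|g_u(w^*(f(x)))-g_u(\hat w(f(x)))\big|.$$
The first theorem of Cristian et al. justifies training with $\hat w$. We record it with a condensed form of their argument.

**Theorem 1 (Cost of approximation).** $J(\hat f)-J(f^*)\le\epsilon(f^*)+\epsilon(\hat f)$.

*Proof.* Since $|J-\hat J|\le\epsilon$ and $\hat f$ minimizes $\hat J$,
$$J(\hat f)\le\hat J(\hat f)+\epsilon(\hat f)\le\hat J(f^*)+\epsilon(\hat f)\le J(f^*)+\epsilon(f^*)+\epsilon(\hat f).\qquad\square$$

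## 3. Meta-Optimization and Generalization

Let $\mathscr L$ be a class of uniformly bounded maps $u\mapsto L(u)\in\mathbb R^{d\times d}$. Given step sizes $\eta,\gamma>0$, ProjectNet starts at $w_0=0\in\mathcal P$ and iterates
$$w_{t+1}=\pi_{\mathcal P}\big(w_t-\eta\nabla g_u(w_t)-\gamma L(u)w_t\big),\qquad t=0,\dots,T-1,\tag{1}$$
where $\pi_{\mathcal P}$ is the Euclidean projection. Write $D$ for the diameter of $\mathcal P$, so that $\|w\|\le D$ on $\mathcal P$. For i.i.d. instances $u^1,\dots,u^N$, set
$$\ell_L(u)=g_u(w_T),\qquad C(L)=\mathbb E\,\ell_L(u),\qquad \hat C(L)=\frac1N\sum_{n=1}^N\ell_L(u^n).$$

Matrices carry the Frobenius inner product and norm, unless marked "op". The symbols $\xi,\xi_1,\dots,\xi_N$ denote $d\times d$ matrices of independent uniform signs, independent of each other and of the data. As usual, suprema over $\mathscr L$ are assumed measurable.

We use two scalar facts, both proved in Appendix A.

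- **Khintchine's inequality** (Szarek 1976). For every matrix $A$, we have $\mathbb E|\langle\xi,A\rangle|\ge\|A\|/\sqrt2$.
- **Hoeffding's lemma** (Hoeffding 1963). If $Z$ lies in an interval of length $B$, then $\mathbb Ee^{sZ}\le e^{s\mathbb EZ+s^2B^2/8}$ for all real $s$.

### 3.1. Analytical properties

**Assumption 1 (Regularity).** On $\mathcal P$, each $g_u$ is $\beta$-Lipschitz and has an $\alpha$-Lipschitz gradient. All costs $\ell_L(u)$ lie in a fixed interval of length $B>0$.

Let $\rho$ be a common Lipschitz constant on $\mathcal P$ for the maps $w\mapsto w-\eta\nabla g_u(w)-\gamma L(u)w$. By the triangle inequality, we may take any
$$\rho\ \ge\ \eta\alpha+\sup_{L,u}\|I-\gamma L(u)\|_{\rm op}.\tag{2}$$
Define
$$\lambda_T=\sqrt2\,\beta\gamma D\,(1+\rho+\dots+\rho^{T-1}).$$

**Proposition 1 (Sensitivity).** For all $L,M\in\mathscr L$ and all $u$,
$$|\ell_L(u)-\ell_M(u)|\le\frac{\lambda_T}{\sqrt2}\,\|L(u)-M(u)\|.$$

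*Proof.* Let $w_t$ and $w_t'$ be the iterates for $L$ and $M$. Projection does not increase distances, so
$$\|w_{t+1}-w'_{t+1}\|\le\rho\,\|w_t-w'_t\|+\gamma\,\|(L(u)-M(u))w'_t\|.$$
The last term is at most $\gamma D\|L(u)-M(u)\|$. Iterate from $w_0=w_0'$ and use that $g_u$ is $\beta$-Lipschitz. $\square$

The next proposition is the main step. It allows us to exchange one centered cost for one linear term, whatever else stands inside the supremum.

**Proposition 2 (One-sample inequality).** For every bounded function $a:\mathscr L\to\mathbb R$,
$$\mathbb E_u\sup_L\big[a(L)+C(L)-\ell_L(u)\big]\ \le\ \mathbb E_{u,\xi}\sup_L\big[a(L)+2\lambda_T\langle\xi,L(u)\rangle\big].$$

*Proof.* Put $Y(L)=2\lambda_T\langle\xi,L(u)\rangle$ and $h(u)=\mathbb E_\xi\sup(a+Y)$. For any $u$, $L$ and $M$,
$$\begin{aligned}
2h(u)&=\mathbb E_\xi\big[\sup(a+Y)+\sup(a-Y)\big]\\
&\ge a(L)+a(M)+\mathbb E_\xi|Y(L)-Y(M)|\\
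&\ge\big[a(L)-2\ell_L(u)\big]+\big[a(M)+2\ell_M(u)\big].
\end{aligned}$$
The first line holds because $\xi$ and $-\xi$ have the same law. The second evaluates the two suprema at $(L,M)$ or $(M,L)$, whichever gives more. The third is Khintchine's inequality followed by Proposition 1.

Now maximize over $L$, then average over $u$, and only then maximize over $M$:
$$\begin{aligned}
2\,\mathbb E_uh(u)&\ge\mathbb E_u\sup_L\big[a(L)-2\ell_L(u)\big]+\sup_M\big[a(M)+2C(M)\big]\\
&\ge2\,\mathbb E_u\sup_L\big[a(L)+C(L)-\ell_L(u)\big].
\end{aligned}$$
The last step holds because a sum of suprema is at least the supremum of the sum. $\square$

### 3.2. The generalization bound

We keep the normalization of Cristian et al.

**Definition 1 (Matrix-valued Rademacher complexity).**
$$\mathscr R_N(\mathscr L)=\mathbb E\sup_{L\in\mathscr L}\frac1N\sum_{n=1}^N\langle\xi_n,L(u^n)\rangle .$$

**Theorem 2 (Generalization bound).** Let Assumption 1 hold and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $L\in\mathscr L$,
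$$C(L)\le\hat C(L)+2\lambda_T\,\mathscr R_N(\mathscr L)+B\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{3}$$

In particular, let $\sigma_{\min}$ be the smallest eigenvalue among the matrices $L(u)$, and suppose that

- (i) the costs lie in $[0,1]$;
- (ii) $\eta\le1$;
- (iii) $\|I-\gamma L(u)\|_{\rm op}\le1-\gamma\sigma_{\min}$ for all $L$ and $u$.

Then, with probability at least $1-\delta$, for all $L\in\mathscr L$,
$$C(L)\le\hat C(L)+\sqrt2\,\beta\gamma D\,\frac{1-(1-\gamma\sigma_{\min}+\alpha)^T}{\gamma\sigma_{\min}-\alpha}\cdot2\mathscr R_N(\mathscr L)+\sqrt{\frac{\log(1/\delta)}{N}}.\tag{4}$$
The fraction is read as $T$ when $\gamma\sigma_{\min}=\alpha$.

Inequality (4) is the bound of Cristian et al., with the factor two restored (see Section 4). For symmetric matrices with eigenvalues in $[\sigma_{\min},\sigma_{\max}]$, condition (iii) holds when $\gamma(\sigma_{\min}+\sigma_{\max})\le2$. Inequality (3) needs no restriction on the step sizes.

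Cristian et al. also treat $T\to\infty$, where the output is the minimizer over $\mathcal P$ of the surrogate $g_u(w)+\frac{\gamma}{2\eta}w^\top L(u)w$.

**Corollary 1 (The limiting solver).** Suppose that every $L(u)$ is symmetric and that $\sigma_{\min}>0$. Define $\ell_L(u)$ using the surrogate minimizer in place of $w_T$. Under Assumption 1, inequality (3) holds with $\lambda_T$ replaced by $\sqrt2\,\beta D/\sigma_{\min}$.

When $\gamma\sigma_{\min}>\alpha$, this coefficient is at most their $\sqrt2\,\beta\gamma D/(\gamma\sigma_{\min}-\alpha)$.

> **Proof framework.** Start from the sum of $N$ linear terms that defines $\mathscr R_N(\mathscr L)$. Reveal the observations in order, each time exchanging a linear term for the corresponding centered cost. Each exchange has nonpositive mean and range at most $B$.

*Proof of Theorem 2.* Put $X_n(L)=C(L)-\ell_L(u^n)$ and $Y_n(L)=2\lambda_T\langle\xi_n,L(u^n)\rangle$. Let $\mathbb E_n$ denote expectation conditional on $u^1,\dots,u^n$, and define
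$$V_n=\mathbb E_n\sup_L\Big[\sum_{i\le n}X_i(L)+\sum_{i>n}Y_i(L)\Big].$$
The endpoints are
$$V_0=2\lambda_TN\,\mathscr R_N(\mathscr L),\qquad V_N=N\sup_L\big[C(L)-\hat C(L)\big].$$

The function $a=\sum_{i<n}X_i+\sum_{i>n}Y_i$ does not involve $(u^n,\xi_n)$. Fix all other variables, apply Proposition 2, and average over the indices $i>n$. This gives $\mathbb E_{n-1}V_n\le V_{n-1}$.

Changing $u^n$ alone moves each $X_n(L)$ by at most $B$, and hence moves $V_n$ by at most $B$. So, given $u^1,\dots,u^{n-1}$, the variable $V_n$ lies in an interval of length $B$. By Hoeffding's lemma, for $s>0$,
$$\mathbb E_{n-1}e^{sV_n}\le e^{sV_{n-1}+s^2B^2/8},\qquad\text{and therefore}\qquad \mathbb Ee^{sV_N}\le e^{sV_0+Ns^2B^2/8}.$$
Markov's inequality shows that, with probability at least $1-\delta$,
$$V_N\le V_0+\frac{NsB^2}{8}+\frac{\log(1/\delta)}{s}.$$
Take $s=\sqrt{8\log(1/\delta)/(NB^2)}$ and divide by $N$ to obtain (3).

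Under (i)–(iii), we may take $B=1$ and, by (2), $\rho=1-\gamma\sigma_{\min}+\alpha$. Summing the geometric series in $\lambda_T$ gives (4). $\square$

*Proof of Corollary 1.* Let $w,w'$ be the surrogate minimizers for $A=L(u)$ and $A'=M(u)$. Adding their first-order optimality conditions and using the monotonicity of $\nabla g_u$ gives $\langle Aw-A'w',w-w'\rangle\le0$. Hence
$$\sigma_{\min}\|w-w'\|^2\le\langle(A'-A)w',\,w-w'\rangle\le D\,\|A-A'\|\,\|w-w'\|.$$
Thus Proposition 1 holds with $\sqrt2\,\beta D/\sigma_{\min}$ in place of $\lambda_T$. The iteration (1) enters the proof of (3) only through that proposition. $\square$

## 4. Comparison with the Published Statement

The published theorem is (4) with $\mathscr R_N$ in place of $2\mathscr R_N$, and without conditions (i)–(iii). Each of the four differences is already required by the published proof.

- That proof applies Theorem 8 of Bartlett and Mendelson (2002). Their complexity is normalized by $2/N$, whereas Definition 1 uses $1/N$.
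- The same theorem assumes costs in $[0,1]$, which is (i).
- The published recurrence replaces $\eta\alpha$ by $\alpha$, which uses (ii).
- It also bounds $\|(I-\gamma L)x\|$ by $(1-\gamma\sigma_{\min})\|x\|$, which is (iii).

We do not prove the literal statement, because it is false.

**Proposition 3.** Suppose that (4) holds in general under (i)–(iii) with $\kappa\,\mathscr R_N$ in place of $2\mathscr R_N$. Then $\kappa\ge4\sqrt2/3$. In particular, $\kappa=1$ fails.

*Proof.* Let $d=2$, $v=(1,1)^\top/\sqrt2$ and $0<\varepsilon<1$. Take
$$\mathcal P=\{sv:0\le s\le1\},\qquad g_u(w)=1-v^\top w,\qquad\gamma=1,\qquad\eta=1-\varepsilon,\qquad T=2.$$
Let $u$ be uniform on $[0,1]^2$. Let $\mathscr L$ consist of the maps
$$L_S(u)=I-\varepsilon\,\mathbf 1_S(u)\,vv^\top,\qquad S\subset[0,1]^2\text{ finite}.$$
Then $\alpha=0$, $\beta=D=1$ and $\sigma_{\min}=1-\varepsilon$. Conditions (i)–(iii) hold, and the coefficient in (4) is $\sqrt2(1+\varepsilon)$.

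The iterates are $w_1=\eta v$ and $w_2=\eta(1+\varepsilon\mathbf 1_S(u))v$. The cost is therefore $\varepsilon^2$ on $S$ and $\varepsilon$ elsewhere. Choosing $S$ to be the sample gives $C(L_S)-\hat C(L_S)=\varepsilon(1-\varepsilon)$.

The sample points are almost surely distinct, so their membership in $S$ can be chosen freely. Since $\langle\xi,vv^\top\rangle$ is half a sum of four independent signs,
$$\mathscr R_N(\mathscr L)=\varepsilon\,\mathbb E\max\{0,-\langle\xi,vv^\top\rangle\}=\frac{3\varepsilon}{8}.$$
Letting $N\to\infty$ with $\delta$ fixed forces $1-\varepsilon\le\frac{3\sqrt2}{8}\,\kappa\,(1+\varepsilon)$. Now let $\varepsilon\to0$. $\square$

Appendix B shows that none of (i)–(iii) can be deleted from (4), even with the factor two in place.

**Conclusions.** The generalization bound for ProjectNet follows from a sensitivity estimate, a one-sample inequality and one supermartingale. The standard route already needs a martingale argument of this length for its concentration step. Here that argument also does the work of symmetrization and of the induction in the contraction theorem.

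## References

Bartlett, P. L., and S. Mendelson (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research* 3, 463–482.

Cristian, R., P. Harsha, G. Perakis, and B. Quanz (2025). Efficient end-to-end learning for decision-making: A meta-optimization approach. arXiv:2505.11360.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Latała, R., and K. Oleszkiewicz (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica* 109, 101–104.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Meir, R., and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4, 839–860.

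Rakhlin, A., O. Shamir, and K. Sridharan (2012). Relax and localize: From value to algorithms. arXiv:1204.0870.

Sambharya, R., G. Hall, B. Amos, and B. Stellato (2022). End-to-end learning to warm-start for real-time quadratic optimization. arXiv:2212.08260.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 197–208.

## Appendix A. The two scalar inequalities

Both proofs are classical, and the standard route uses both inequalities as well.

**Khintchine's inequality.** This is the argument of Latała and Oleszkiewicz (1994). Regard $\xi$ as a vector of $m=d^2$ signs, and put $f(\xi)=|\langle\xi,A\rangle|$. Let $\xi^{(k)}$ be $\xi$ with its $k$th sign reversed. Since $\sum_k\xi^{(k)}=(m-2)\xi$, the triangle inequality gives
$$\sum_kf(\xi^{(k)})\ge(m-2)f(\xi).$$
Expand $f=\sum_Sc_S\prod_{k\in S}\xi_k$ in the orthonormal basis of monomials. Multiplying the inequality by $f\ge0$ and averaging yields
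$$\sum_S(m-2|S|)\,c_S^2\ge(m-2)\sum_Sc_S^2,\qquad\text{so}\qquad\sum_{|S|\ge2}c_S^2\le c_\emptyset^2.$$
Since $f$ is even, $c_S=0$ when $|S|=1$. Therefore $\|A\|^2=\mathbb Ef^2\le2c_\emptyset^2=2(\mathbb Ef)^2$. $\square$

**Hoeffding's lemma.** The function $\psi(s)=\log\mathbb Ee^{sZ}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EZ$. Its second derivative is the variance of $Z$ under the law reweighted by $e^{sZ}$. This variance is at most $B^2/4$, because $Z$ is within $B/2$ of the midpoint of its interval. Taylor's theorem finishes the proof. $\square$

## Appendix B. Toy examples for conditions (i)–(iii)

Each example has $d=1$ and $\gamma=1$. Each violates exactly one of the three conditions, and (4) fails.

**Without (i).** Take $\mathcal P=[0,1]$, $\eta=1$ and the single hypothesis $L\equiv1$. Let $g_u(w)=u$, with $u$ uniform on $\{-2,2\}$. Then $\mathscr R_N=0$. For $N=1$, the gap equals $2$ with probability $1/2$. Since $2>\sqrt{\log4}$, inequality (4) fails at $\delta=1/4$.

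In the next two examples, $u$ is uniform on $[0,1]$ and $S$ ranges over finite subsets of $[0,1]$.

**Without (ii).** Take $\mathcal P=[-1,1]$, $\eta=4$ and $L_S=1-0.01\cdot\mathbf 1_S$. For odd $T$, put
$$g_u(w)=\frac{(w-c)^2}{4},\qquad c=\frac{3}{2(2^T+1)}.$$
We may take $\alpha=1/2$ and $\beta=1$. As long as the projection is inactive, the iterates for a value $L$ are
$$w_t=2c\,\frac{1-(-1-L)^t}{2+L}.$$
For $L=1$, they stay in $\mathcal P$ and end at $w_T=1$. For $L=0.99$, we have $\max_{t\le T}|w_t|\to0$ as $T\to\infty$. With $S$ equal to the sample, the gap therefore tends to $1/4$. However, $\mathscr R_N=0.005$, so the middle term of (4) is at most $(2\sqrt2/0.49)\cdot0.01<0.06$. Thus (4) fails for large odd $T$ and large $N$.

**Without (iii).** Take $\mathcal P=[0,1]$, $g_u(w)=w$, $\eta=1$, $T=2$ and $L_S=4-\mathbf 1_S$. Every iterate is zero, so the gap is zero. Here $\alpha=0$, $\beta=D=1$, $\sigma_{\min}=3$ and $\mathscr R_N=1/2$. The middle term of (4) equals $-\sqrt2$, so (4) fails for large $N$.
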